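# How much must Dr. Ingenia remember? Size thresholds for AI-by-Learning with unlimited inference time

Claude

*Autonomous unpublished manuscript*

The Ingenia Theorem of van Rooij et al. (2024) says that it is intractable to learn, from examples, a program of at most $K$ bits that beats chance. Its proof runs the learned program. It therefore does not cover very slow programs, although the formalisation permits them. We determine how far the theorem extends to such programs.

Suppose a $k$-bit target program assigns one-bit behaviours to $n$-bit situations, with $k$ a fixed power of $n$. Learning is trivial at $K=(1+o(1))kn$: store about $k$ examples and search later. We prove that this is optimal in the worst case, including the leading constant. If targets may be slow, the lower bound is unconditional and holds for every always-halting learner that uses $2^{o(n)}$ samples. For efficient targets and polynomial-time learners, it holds if some one-way function resists a statistical zero-knowledge (SZK) oracle. Assuming only $\mathrm{NP}\not\subseteq\mathrm{SZK}$, and using a recent hardness theorem for codes, we obtain $kn^{1-\gamma}$ for every $\gamma>0$.

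We also locate where NP-hardness ends. For efficient targets, the problem is NP-hard under randomised black-box reductions when $K-k$ is logarithmic. When $K-k$ is superlogarithmic it is not, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Keywords: AI-by-Learning, computational complexity, inference time, memorisation, statistical zero knowledge

## Introduction

An engineer who cannot afford a computation during training may postpone it until the trained system is used. Learning theory normally excludes this move by requiring hypotheses to run in polynomial time (Kearns & Vazirani, 1994). Otherwise a learner could return its data together with a brute-force search routine.

The problem AI-by-Learning of van Rooij et al. (2024) is unusual in this respect. Their fictive engineer, Dr. Ingenia, must fit the trained system into $K$ bits, while a bound on its running time is optional. The size limit makes postponement a nontrivial matter, since the data may not fit. Their reduction does not settle the matter, because it tests the learned system on fresh samples. We ask how much space the engineer needs when inference time is free. Table 1 gives our answers.

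**Table 1.** *Results for $k$-bit targets, $n$-bit situations and unlimited inference time. The constant $0<\gamma<1$ is arbitrary. In rows 2–4, $k$ is any fixed power of $n$.*

| Budget $K$ | Targets | Result | Assumption |
|---|---|---|---|
| $(k+8)(n+1)+O(1)$ | any | tractable (folklore) | none |
| $(1-\gamma)kn$ | any | no always-halting learner with $2^{\gamma n/10}$ samples | none |
| $(1-\gamma)kn$ | efficient | no polynomial-time learner | Hypothesis N below |
| $kn^{1-\gamma}$ | efficient | no polynomial-time learner | $\mathrm{NP}\not\subseteq\mathrm{SZK}$ |
| $k+O(\log(n+k))$ | efficient | black-box NP-hard | none |
| $k+\omega(\log(n+k))$ | efficient | not black-box NP-hard | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |

The closest computational lower bounds constrain a learner only if its output can be evaluated. Hirahara (2022), on whose work the Ingenia Theorem rests, proved NP-hardness of approximating program size within a factor $n^{1/(\log\log n)^{O(1)}}$. For agnostic learning, Hirahara and Nanashima (2026) reach a factor almost linear in a parameter they call advice complexity. Garg et al. (2022) derive arbitrary polynomial gaps from one-way functions. Their bounds can exceed $kn$, so they cannot survive unlimited inference time.

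Other memorisation bounds have a different source. Those of Brown et al. (2021) and Feldman et al. (2025) arise from a shortage of data, and that of Raz (2016) concerns working memory during training. Here data are plentiful, working memory is not separately restricted, and a perfect $k$-bit answer exists. Nor is producing a short, slow program difficult in itself. Given a whole string and its Kolmogorov complexity, one can find a nearly shortest program for it in randomised polynomial time (Bauwens & Zimand, 2014). We show that the analogous statement for learning from examples fails by essentially the largest possible factor.

### Overview

**ACT 1** formalises the problem and proves the size lower bounds. **ACT 2** determines where NP-hardness stops. The main text gives proof sketches, and the Appendix gives complete proofs.

## ACT 1: The price of postponing

### Formalising unlimited inference

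Fix a universal machine $U$. For every Turing machine $M$ there is a prefix $\langle M\rangle$ such that $U(\langle M\rangle z,s)=M(z,s)$ for all $z,s$, with polynomial overhead in time. For a distribution $\mathcal D$ on $\{0,1\}^n\times\{0,1\}$, the *accuracy* of a program $p$ is $\Pr_{(s,b)\sim\mathcal D}[U(p,s)=b]$. Failure to halt counts as an error.

We call $\mathcal D$ an *$(n,k)$-instance* if some program of at most $k$ bits, the *target*, has accuracy 1. The instance is *tractable* if it has such a target $p$ that halts within $\tau(n+|p|)$ steps on every situation. Here $\tau$ is one sufficiently large polynomial, fixed independently of the learner.

> AI-BY-LEARNING (UNLIMITED INFERENCE)
>
> *Given:* $n$ and $k$ in unary, and independent samples from an $(n,k)$-instance.
>
> *Task:* With probability at least $\epsilon$, output a program of at most $K(n,k)$ bits with accuracy at least $1/2+\epsilon$. The program may have any running time.

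A learner *succeeds* if it does this with $\epsilon=(n+k)^{-c}$, for some constant $c$ and all sufficiently large instances. The case $K=k$ corresponds to the original problem, with a universal specification language and one-bit behaviours.

The following upper bound is the counting argument of Blumer et al. (1987).

**Proposition 1 (folklore).** A polynomial-time learner succeeds on all instances with $K=(k+8)(n+1)+O(1)$.

*Proof.* The output stores $t=k+8$ examples. When run, it dovetails all programs of at most $k$ bits and uses the first one found to fit the examples. The probability that some program of accuracy at most $1/2+1/(2t)$ fits them is at most $2^{k+1}2^{-t}(1+1/t)^t<1/40$. ■

### Memorisation Theorem

This learner seems wasteful, since it spends $n$ bits to record one bit about the target. Our main theorem shows that no constant fraction of this cost can be saved.

For efficient targets some assumption is needed: if $\mathrm P=\mathrm{NP}$, then $K=k$ is achievable. We assume that there are no natural proofs (Razborov & Rudich, 1997) in SZK.

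**Hypothesis N.** There is no promise problem in SZK with the following property for some $\beta>0$ and all large $h$. Every truth table of an $h$-variable function with circuits of size $2^{\beta h}$ is a yes-instance, and at least half of all $h$-variable truth tables are no-instances.

Hypothesis N holds if some one-way function is secure against polynomial-time algorithms with an SZK oracle. It also follows from Rudich's (1997) conjecture that there are no NP/poly-natural proofs against P/poly. The Appendix recalls why.

**Theorem 1 (Memorisation Theorem).** Fix rationals $a>0$ and $0<\gamma<1$. Let $k=\lceil n^a\rceil$ and $K=\lfloor(1-\gamma)kn\rfloor$.

**(a)** Consider any learner that always halts and uses at most $2^{\gamma n/10}$ samples, whatever its running time. For all large $n$ there is an $(n,k)$-instance on which it reaches accuracy $1/2+\xi$ with probability at most $\xi$, where $\xi=2^{-\Omega(\min(n,k))}$. The target always halts but need not be efficient.

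**(b)** Under Hypothesis N, no polynomial-time learner succeeds on tractable instances.

Both parts hold even when the situations are uniformly distributed.

*Proof (sketch).* A situation consists of a short address $q$ and a long vector $x$. The behaviour is a bit of an encoded secret $\theta$, masked by an affine function $W_q(x)$. For a random table $W$, the mask can be removed only by someone who retains nearly all of $x$. A hypercontractive inequality makes this precise for arbitrary summaries of the sample. Even a reader who knows $W$ needs about $n$ bits of summary per bit of $\theta$.

For (a), the target finds a suitable $W$ by exhaustive search. For (b), a successful learner must preserve information about $\theta$ whenever $W$ has a small circuit, and must lose it for most $W$. These two cases can be distinguished in SZK without running the learner's output. ■

The use of hypercontractivity against short messages follows Gavinsky et al. (2007). The passage from compression to SZK follows Drucker (2015), who built on Harnik and Naor (2010) and Fortnow and Santhanam (2011).

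### A worst-case assumption

At the cost of a factor $n^\gamma$, Hypothesis N can be replaced by a worst-case assumption. We use the following result from a recent preprint. Only Theorem 3 depends on it.

**Theorem 2 (Hair & Sahai, 2026, Theorem 1.6).** Fix $0<\zeta<1$. Given a matrix $H$ over $\mathbb F_2$ with $N$ columns and an integer $R\ge1$, it is NP-hard under deterministic many-one reductions to distinguish these cases:

1. Some nonzero vector in $\ker H$ has weight at most $R$.
2. Every nonzero vector in $\ker H$ has weight greater than $N^{1-\zeta}R$.

**Theorem 3.** Fix rationals $a>0$ and $0<\gamma<1$. Let $k=\lceil n^a\rceil$ and $K=\lfloor kn^{1-\gamma}\rfloor$. If a polynomial-time learner succeeds on tractable instances, then $\mathrm{NP}\subseteq\mathrm{SZK}$ and the polynomial hierarchy collapses.

*Proof (sketch).* As in Hirahara (2022), we split the behaviour into shares and mask each share with its own key. A light codeword gives a target that stores few keys. If all codewords are heavy, every $K$-bit summary leaves a fresh behaviour statistically hidden. ■

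### Implications

Under the stated assumptions, postponing computation costs a factor of about $n$ in model size, even for an engineer who only wants to beat chance. Theorem 1(a) also gives a setting where the exponential demand for data suggested by van Rooij et al. can be proved.

> **Box 1 — A numerical illustration**
>
> Let situations have $10^4$ bits, and give the learner $10^{21}$ samples. Apply Lemma 3 of the Appendix with 400-bit addresses and a $10^6$-bit secret. There is then a slow target, consisting of the secret, the learner's code and a short routine, with the following property. If the learner outputs at most $9.5\times10^9$ bits, it beats chance by $2^{-29}$ with probability at most $2^{-29}$. For comparison, storing $10^6$ examples verbatim takes about $10^{10}$ bits.

These are worst-case statements. As Guerzhoy (2024) points out for the original theorem, such statements do not show that the distribution of actual human behaviour is hard to learn.

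## ACT 2: Where NP-hardness ends

Theorem 3 concludes that $\mathrm{NP}\subseteq\mathrm{SZK}$, whereas the Ingenia Theorem concludes that $\mathrm{NP}\subseteq\mathrm{BPP}$. We now ask when a black-box reduction can deliver the stronger conclusion. Such a reduction is a randomised polynomial-time algorithm. It may submit lists of examples to the learner adaptively and inspect the returned code.

### Logarithmic slack

**Theorem 4.** Fix an integer $C\ge0$ and let $K=k+\lfloor C\log_2(n+k)\rfloor$. Given oracle access to any learner that succeeds on tractable instances with polynomially many samples, every NP problem can be decided in randomised polynomial time.

*Proof (sketch).* We arrange that a successful program must store exactly the keys indexed by a unique NP witness. Only polynomially many such programs fit the budget, so the learner repeats itself. We then redraw one key at a time. A successful output can recur when an irrelevant key changes, but almost never when a witness key changes. ■

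Thus the conclusion of the Ingenia Theorem holds for arbitrarily slow programs. The reduction only compares outputs for equality.

### Superlogarithmic slack

**Theorem 5.** Let $K(n,k)\ge k+\sigma(n+k)$, where $\sigma\ge0$ and $\sigma(x)/\log x\to\infty$. Let $m(n,k)\ge100(k+10)$ be a polynomial. Call a deterministic $m$-sample learner *strong* if, on every tractable instance, it returns a program of at most $K$ bits and accuracy at least $0.99$ with probability at least $0.99$. If one randomised polynomial-time oracle algorithm decides SAT with every strong learner as its oracle, then $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Proof (sketch).* The learner can mask its answer with a pad that the output program recomputes by exhaustive search. A seed of logarithmic length makes the pad look random to the reduction, unconditionally. The reduction can then simulate the answers to its own large queries. ■

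This is a simulatable-adversary argument in the sense of Wichs (2013). Superlogarithmic error plays a related role in non-adaptive reductions to Kolmogorov complexity (Allender et al., 2023; Saks & Santhanam, 2022).

## Conclusion

With unlimited inference time and efficient targets, AI-by-Learning has two different thresholds. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, black-box NP-hardness ends a logarithmic number of bits above the size of the target. Under Hypothesis N, intractability continues up to $(1-\gamma)kn$ for every $\gamma>0$, just short of where storing examples takes over. We have not obtained this leading constant from $\mathrm{NP}\not\subseteq\mathrm{SZK}$ alone, and we leave that question open.

## APPENDIX

### Background

**Conventions.** Polynomial-time learners are clocked, so they halt on all data. An output longer than $K$ bits is replaced by the empty string. Put $A_p(s)=(-1)^{U(p,s)}$ if $p$ returns a bit on $s$, and $A_p(s)=0$ otherwise. Write
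$$\operatorname{corr}(p)=\mathbb E_{(s,b)\sim\mathcal D}[A_p(s)(-1)^b].$$
Accuracy at least $1/2+\epsilon$ implies $\operatorname{corr}(p)\ge2\epsilon$.

**Small bias.** For even $\ell$ and any $\lambda$, there is a map $\phi:\{0,1\}^\ell\to\mathbb F_2^\lambda$, computable in time $\operatorname{poly}(\ell,\lambda)$, such that
$$\big|\mathbb E_q(-1)^{\langle\theta,\phi(q)\rangle}\big|\le\eta:=\lambda2^{-\ell/2}\qquad\text{for all }\theta\ne0.$$
This is the powering construction of Alon et al. (1992), with the field constructed as in Shoup (1990).

**Statistical zero knowledge.** Given two sampling circuits, distinguishing statistical distance at least $2/3$ from distance at most $1/3$ is complete for SZK (Sahai & Vadhan, 2003).

For inverse-polynomial $\alpha$, distinguishing distance at least $\alpha$ from distance at most $\alpha^2/27$ is also in SZK. To see this, take $\lceil8/\alpha^2\rceil$ independent copies. In the first case, Hoeffding's inequality gives distance at least $1-2e^{-4}$. In the second, the triangle inequality gives distance at most $1/3$.

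We have $\mathrm{SZK}\subseteq\mathrm{AM}\cap\mathrm{coAM}$ (Aiello & Håstad, 1991; Fortnow, 1987). Hence $\mathrm{NP}\subseteq\mathrm{SZK}$ collapses the polynomial hierarchy (Boppana et al., 1987).

**Hypothesis N.** Suppose some promise problem violates the hypothesis. Since $\mathrm{AM}\subseteq\mathrm{NP/poly}$, some NP/poly set contains all its no-instances and none of its yes-instances. This set is a natural property contradicting Rudich's conjecture.

The same promise problem distinguishes any pseudorandom function from a random one. Restrict the function to $h$ input bits, where $h$ is a large constant times the logarithm of the key length, and submit its truth table. Pseudorandom functions can be built from any one-way function with a black-box security proof (Goldreich et al., 1986; Håstad et al., 1999). So no one-way function would resist an SZK oracle.

**Measuring a learner without running its output.** Let $(\mathcal D_\rho)$ be a family of distributions with a random index $\rho$. Draw $\rho$ and run the learner on $\mathcal D_\rho$ to get $p$. Then draw two further examples $(s',b')$ and $(s,b)$. The *view* $V=(p,s',b')$ takes at most $2^{K'}$ values, where $K'=K+n+2$. Define
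$$\Delta=\mathbb E\,\big|\mathbb E[(-1)^b\mid V,s]\big|=\max_{|F|\le1}\mathbb E[F(V,s)(-1)^b].$$
This is the statistical distance between $(V,s,b)$ and $(V,s,b\oplus1)$. Both can be sampled without running $p$.

**Lemma 1.** $\Delta\ge\mathbb E[\operatorname{corr}(p)^2]$. In particular, if $p$ has accuracy at least $1/2+\epsilon$ with overall probability at least $\epsilon/2$, then $\Delta\ge\epsilon^3$.

*Proof.* Take $F=A_p(s)A_p(s')(-1)^{b'}$. The two examples are independent given $\rho$ and $p$. ■

### Proof of Theorem 1

Let $d\ge7$ and put $d'=d-\log_2(2ed)$, so that $d'>1$. Define $r\in(1,2)$ by $1-1/r=1/(2d')$. Let $\Omega=\mathbb F_2^d\times\mathbb F_2$. For $f:\Omega\to\mathbb R$ and an affine function $Z:\mathbb F_2^d\to\mathbb F_2$, put
$$(Tf)(Z)=\mathbb E_x f(x,Z(x)).$$
All norms refer to uniform probability measures.

**Lemma 2.** For every $m$ and every $f:\Omega^m\to[0,\infty)$, we have $\|T^{\otimes m}f\|_2\le\|f\|_r$.

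*Proof.* First let $m=1$. Normalise so that $\mathbb Ef=1$, and let $u=f/2^{d+1}$ be the corresponding distribution. Put $u_x=u(x,0)+u(x,1)$ and $\delta_x=u(x,0)-u(x,1)$. Then
$$(Tf)(Z)=1+\sum_x(-1)^{Z(x)}\delta_x.$$
The values of a random affine function are uniform and pairwise independent, so $\|Tf\|_2^2=1+\sum_x\delta_x^2$.

Call $x$ *heavy* if $u_x>1/(2d)$ and *light* otherwise. Let $w=\sum_{x\text{ heavy}}u_x$ and $S=\sum_{x\text{ light}}\delta_x^2$. The function $2^w-1-w^2$ is concave on $[0,1]$ and vanishes at both ends, so $1+w^2\le2^w$. Therefore
$$2\ln\|Tf\|_2\le\ln(1+w^2+S)\le w\ln2+S.\tag{1}$$

Let $J=\mathbb E_u\ln f$ be the relative entropy of $u$ from the uniform distribution. By the chain rule, $J=J_1+J_2$, where $J_1$ comes from the marginal of $x$ and $J_2$ from the last bit given $x$. Pinsker's inequality gives
$$J_2\ge\sum_{x:\,u_x>0}\frac{\delta_x^2}{2u_x}\ge dS.$$

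If $w>0$, let $\nu$ be the uniform measure of the heavy set, so that $w/\nu\ge2^d/(2d)$. Data processing for the indicator of this set gives
$$J_1\ge w\ln(w/\nu)+(1-w)\ln(1-w)\ge w\ln(w/\nu)-w\ge d'w\ln2.$$
The final bound also holds when $w=0$. With (1), we obtain $\ln\|Tf\|_2\le J/(2d')$. By Jensen's inequality,
$$\ln\|f\|_r=\tfrac1r\ln\mathbb E_uf^{r-1}\ge(1-\tfrac1r)J=J/(2d').$$
This proves the case $m=1$.

For $m>1$, let $g(\omega_1,Z_2,\dots,Z_m)$ result from applying $T$ to all coordinates but the first. Then
$$\|T^{\otimes m}f\|_2\le\big\|\|g\|_{L^r(\omega_1)}\big\|_{L^2(Z_{>1})}\le\big\|\|g\|_{L^2(Z_{>1})}\big\|_{L^r(\omega_1)}\le\|f\|_r.$$
The three steps use the case $m=1$, Minkowski's inequality (as $r\le2$), and induction. ■

**The instances.** Write $n=\ell+d$ with $\ell$ even. A *table* $W$ assigns an affine function $W_q:\mathbb F_2^d\to\mathbb F_2$ to every $q\in\{0,1\}^\ell$. For $\theta\in\mathbb F_2^\lambda$, the distribution $\mathcal D_{W,\theta}$ has a uniform situation $s=(q,x)$ and the behaviour
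$$b=W_q(x)+\langle\theta,\phi(q)\rangle.$$
Let $\Delta(W)$ be the value of $\Delta$ for fixed $W$ and uniform index $\theta$.

**Lemma 3.** For every learner using $m$ samples, and a uniformly random table $W$,
$$\mathbb E_W\Delta(W)^2\le(m+1)^22^{-\ell}+\lambda2^{-\ell/2}+2^{-(\lambda-K'/d')/2}.$$

*Proof.* Fix $W$, and let $G(W)$ be the optimal probability of guessing $\theta$ from $V$. Let $\theta'$ be a conditionally independent copy of $\theta$ given $V$. The fresh situation is independent of $(\theta,V)$. Hence Cauchy–Schwarz gives
$$\Delta(W)^2\le\mathbb E\,(-1)^{\langle\theta+\theta',\phi(q)\rangle}\le\Pr[\theta=\theta']+\eta\le G(W)+\eta.$$

It remains to bound $\mathbb E_WG(W)$. The view is a function of the learner's coins and of $m+1$ examples $(q_j,x_j,b_j)$. Give the guesser these coins and all the addresses $q_j$, which can only help. Two addresses coincide with probability at most $(m+1)^22^{-\ell}$.

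Now fix the coins and distinct addresses. The values $o$ of the view partition $\Omega^{m+1}$ into at most $2^{K'}$ sets $B_o$, of measures $\mu_o$. Put $Z_j^\theta=W_{q_j}+\langle\theta,\phi(q_j)\rangle$ and $g_o=T^{\otimes(m+1)}1_{B_o}$. Then
$$\Pr[V=o\mid W,\theta]=g_o(Z^\theta).$$
For each fixed $\theta$, the tuple $Z^\theta$ is uniform, because the addresses are distinct. The guessing probability is therefore
$$2^{-\lambda}\sum_o\mathbb E_W\max_\theta g_o(Z^\theta)\le2^{-\lambda}\sum_o\Big(\sum_\theta\mathbb E_W\,g_o(Z^\theta)^2\Big)^{1/2}=2^{-\lambda/2}\sum_o\|g_o\|_2.$$
By Lemma 2 and Hölder's inequality,
$$\sum_o\|g_o\|_2\le\sum_o\mu_o^{1/r}\le2^{K'(1-1/r)}=2^{K'/(2d')}.\qquad■$$

In both parts of the theorem, take $\lambda=\lceil(1-\gamma/4)k\rceil$ and $\ell\le\gamma n/4$. Since $(1-\gamma)/(1-\gamma/4)\le1-3\gamma/4$, we have $K'/d'\le(1-\gamma/2)k$ for large $n$. The last term in Lemma 3 is then at most $2^{-\gamma k/8}$.

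**Part (a).** Let $\ell$ be the largest even integer not exceeding $\gamma n/4$. As $m\le2^{\gamma n/10}$, Lemma 3 gives $\min_W\Delta(W)\le\xi^3$ for some $\xi=2^{-\Omega(\min(n,k))}$.

The learner halts on all samples and all coin sequences, so its computation tree for a given $n$ is finite. Hence $\Delta(W)$ is a computable rational. The first minimising table $W^*$ can thus be computed from $n$ by a fixed machine. It follows that $\mathcal D_{W^*,\theta}$ has an always-halting target of $\lambda+O(1)\le k$ bits.

By Lemma 1, some $\theta$ has $\mathbb E[\operatorname{corr}(p)^2]\le\xi^3$. For this $\theta$, Markov's inequality bounds the probability of accuracy at least $1/2+\xi$ by $\xi$. ■

**Part (b).** Suppose a learner succeeds in polynomial time. Choose an integer $c\ge1$ such that, for large $n$, it uses at most $n^c$ samples and meets the task with $\epsilon=n^{-c}$. By Lemma 3 there is an integer $C$ such that $\mathbb E_W\Delta(W)^2\le\epsilon^{15}$ whenever $C\log_2n\le\ell\le\gamma n/4$ and $n$ is large.

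Given the truth table of $g:\{0,1\}^h\to\{0,1\}$, put $j=\lfloor h/(C+2)\rfloor$ and $n=2^j$. Let $\ell$ be the largest even integer not exceeding $h-j$. For large $h$, it lies in the required range. For $0\le i\le d$, let the $i$-th coefficient of $W_q$ be $g(q,i)$. Here $i$ is written with $j$ bits, and a zero is appended to the input if necessary.

If $g$ is uniformly random, so is $W$. By Markov's inequality, $\Delta(W)\le\epsilon^7$ for at least a $1-\epsilon$ fraction of truth tables.

If $g$ has a circuit of size $\sqrt k$, then each $\mathcal D_{W,\theta}$ has an efficient target consisting of that circuit, the parameters and $\theta$. Its length is $\lambda+O(\sqrt k\log k)\le k$. Lemma 1 then gives $\Delta(W)\ge\epsilon^3$.

The two distributions defining $\Delta(W)$ have samplers constructible in time $\operatorname{poly}(2^h)$. Since $\epsilon^7\le\epsilon^6/27$ for large $n$, distinguishing the two cases is in SZK. Finally, $\sqrt k\ge2^{\beta h}$ for $\beta=a/(3C+6)$ and large $h$. This contradicts Hypothesis N. ■

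### Masked shares

The next two proofs use a linear version of Hirahara's (2022) construction. Let $\mathcal S=\{v\in\mathbb F_2^N:Hv=z\}$, and identify each vector with its support. Let $f=(f_1,\dots,f_N)$ be keys in $\mathbb F_2^\lambda$, and let $\phi:\{0,1\}^\ell\to\mathbb F_2^\lambda$ be an efficiently computable map.

To sample from $\mathcal D_f$, choose $q=(q_1,\dots,q_N)$ and a vector $y$ uniformly, and set
$$x=H^{\mathsf T}y+\big(\langle f_i,\phi(q_i)\rangle\big)_{i\le N},\qquad s=(q,x),\qquad b=\langle y,z\rangle.$$
Situations have length $n=N(\ell+1)$. Define
$$\chi_{v,f}(q,x)=(-1)^{\langle v,x\rangle+\sum_{i\in v}\langle f_i,\phi(q_i)\rangle}.$$
For every $v\in\mathcal S$, we have $\chi_{v,f}(s)=(-1)^b$ on the support of $\mathcal D_f$. An efficient target therefore needs only $v$ and the keys indexed by $v$.

For every function $F$,
$$\mathbb E_{\mathcal D_f}[F(s)(-1)^b]=\sum_{v\in\mathcal S}\langle F,\chi_{v,f}\rangle,\tag{2}$$
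where the inner product is taken over uniform $(q,x)$. To see this, expand $F(q,\cdot)$ in the characters $(-1)^{\langle v,x\rangle}$ and use $\mathbb E_y(-1)^{\langle y,Hv+z\rangle}=1_{v\in\mathcal S}$.

### Proof of Theorem 3

Let $\zeta=\min(a,\gamma)/2$, and take an instance $(H_0,R)$ of Theorem 2. We may assume that $N$ is large. We may also assume $R\le N^\zeta$: otherwise case 2 forces $\ker H_0=\{0\}$, which is easy to test. Put
$$g=N^{1-\zeta}R,\qquad\ell=2\lceil\log_2^2N\rceil,\qquad n=N(\ell+1),\qquad\lambda=\lfloor k/(2R)\rfloor,$$
and let $\phi$ be the small-bias map. We have $\lambda\ge k/(3R)\ge N^{a/2}/3$ and $\lambda g/4\ge kN^{1-\zeta}/12$. For large $N$, it follows that
$$K'\le\lambda g/4,\qquad\eta\le(4N)^{-2},\qquad2^{1-\lambda/4}\le(4N)^{-1}.\tag{3}$$

The random index consists of uniform keys $f$ and a uniform $u\in\mathbb F_2^N$. We use the masked-share distribution for the system $H_0v=0$, $\langle u,v\rangle=1$.

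**Case 1.** A fixed nonzero codeword of weight at most $R$ lies in $\mathcal S$ with probability $1/2$. When it does, there is an efficient target of $R\lambda+O(R\log N)\le k$ bits. Lemma 1 gives $\Delta\ge\epsilon^3$.

**Case 2.** Fix $u$; revealing it can only increase $\Delta$. Every $v\in\mathcal S$ has weight greater than $g$. Let $f'$ be a conditionally independent copy of $f$ given $V$. Apply (2) to $F(V,\cdot)$, followed by Cauchy–Schwarz and Parseval's identity in $x$. This gives
$$\Delta^2\le\sum_{v\in\mathcal S}\mathbb E_{V,q}\Big(\mathbb E_{f\mid V}(-1)^{\sum_{i\in v}\langle f_i,\phi(q_i)\rangle}\Big)^2\le\sum_{v\in\mathcal S}\mathbb E\,\eta^{|\{i\in v\,:\,f_i\ne f_i'\}|}.$$

For any index set $I$, the tuple $f_I$ is uniform, so
$$\Pr[f_I=f'_I]=\sum_{o,t}\Pr[V=o,f_I=t]\,\Pr[f_I=t\mid V=o]\le2^{K'-\lambda|I|}.$$
Consider $v$ of weight $w>g$. Either $f$ and $f'$ differ on at least $w/2$ indices of $v$, or they agree on some subset of $v$ of size at least $w/2$. By (3), the term for $v$ is at most
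$$\eta^{w/2}+2^w2^{K'-\lambda w/2}\le2(4N)^{-w}.$$
There are at most $N^w$ vectors of weight $w$. Hence $\Delta^2\le3\cdot4^{-g}$. Since $g\ge\sqrt N$, we get $\Delta\le\epsilon^7$ for large $N$.

The two distributions defining $\Delta$ have samplers constructible in polynomial time. Thus an NP-hard problem reduces to a problem in SZK. ■

### Proof of Theorem 4

Given $H$, $z\ne0$ and $w_0$, it is NP-complete to decide whether $Hv=z$ has a solution of weight at most $w_0$ over $\mathbb F_2$ (Berlekamp et al., 1978). On yes-instances, we will find a solution with inverse-polynomial probability. This suffices, because solutions can be checked and the procedure repeated. Assume that the number $N$ of columns is large.

**Set-up.** Guess the minimum solution weight $w$, and append a random number of random affine equations. With probability $\Omega(1/N)$, exactly one solution of weight $w$ survives (Valiant & Vazirani, 1986). Condition on this event. Apply a uniform permutation $\pi$ to the columns, so that the support $I$ of this solution is a uniform $w$-subset.

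Use masked shares with $\ell=\lambda=7N$, $\phi(q)=q$ and uniform keys. The *digest* $\kappa=(I,f_I)$ is uniform on a set $Y$ of size $\binom Nw2^{\lambda w}$. Write $\chi_\kappa=\chi_{I,f}$. Distinct pairs $(v,f_v)$ give distinct characters of $(q,x)$, so the corresponding functions are orthonormal.

Encoding $I$ by its rank among the $w$-subsets gives an efficient target of length at most $k=\lceil\log_2|Y|\rceil+O(\log N)$. The number of possible outputs is thus at most $2^{K+1}\le P|Y|$, for some $P=\operatorname{poly}(N)$. Also $1/\epsilon=\operatorname{poly}(N)$. Run the learner once, obtaining $p$.

**Successful outputs match the digest.** Fix any program $p'$ and any solution $v\ne I$, so that $|v|\ge w+1$. By Parseval's identity,
$$\Pr_f\big[|\langle A_{p'},\chi_{v,f}\rangle|>4^{-N}\big]\le16^N2^{-\lambda(w+1)}.$$
Take a union bound over at most $P2^{N+\lambda w}$ programs and $2^N$ solutions. Except with probability $P2^{-N}$, identity (2) gives
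$$\operatorname{corr}(p')\le\langle A_{p'},\chi_\kappa\rangle+2^{-N}$$
for all $p'$ of at most $K$ bits.

Say that $p'$ *matches* $\kappa$ if $\langle A_{p'},\chi_\kappa\rangle\ge\epsilon$. Then $p$ matches $\kappa$ with probability at least $3\epsilon/4$.

**Few programs match.** By Parseval's identity, each program matches at most $\epsilon^{-2}$ digests. So the expected number of programs of at most $K$ bits matching $\kappa$ is at most $P/\epsilon^2$. Except with probability $\epsilon/4$, this number is at most $\Lambda=4P/\epsilon^3$.

**Redrawing one key.** Let $\nu_i$ be the distribution of the learner's output when $\pi$ and $(f_j)_{j\ne i}$ are fixed, while $f_i$, the samples and the coins are drawn afresh. Conditional on $\pi$ and $(f_j)_{j\ne i}$, the original output $p$ has distribution $\nu_i$. Put $t=\epsilon/(8N\Lambda)$.

If $i\notin I$, this conditioning fixes $\kappa$. Provided that at most $\Lambda$ programs match $\kappa$, the probability that $p$ matches it and $\nu_i(p)<t$ is at most $\Lambda t$. Summed over $i$, this is at most $\epsilon/8$.

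If $i\in I$, the digest remains uniform over $2^\lambda$ values. At most $4/t$ programs have $\nu_i$-probability at least $t/4$, and together they match at most $4/(t\epsilon^2)$ digests. So the probability that $p$ matches $\kappa$ and $\nu_i(p)\ge t/4$ is at most $4\cdot2^{-\lambda}/(t\epsilon^2)$. This is exponentially small.

Consequently, with probability at least $\epsilon/4$,
$$\nu_i(p)\ge t\ \text{ for all }i\notin I,\qquad\nu_i(p)<t/4\ \text{ for all }i\in I.$$
For each $i$, draw $\lceil N/t\rceil$ outputs from $\nu_i$ and count how many equal $p$. By the Chernoff bound, comparing each frequency with $t/2$ recovers $I$, except with exponentially small probability. Undoing $\pi$ gives the solution. ■

### Proof of Theorem 5

Let $\mathcal R$ be the oracle algorithm, correct with probability at least $2/3$. Consider SAT inputs of large length $L$.

**A plain learner.** A query $Q$ consists of $n$, $k$ and a list of $m$ examples. Let $p_Q$ be the first program of at most $k$ bits that fits the list within $\tau(n+k)$ steps per example. If there is none, let $p_Q$ be empty.

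On a tractable instance, $p_Q$ has accuracy below $0.99$ with probability at most $2^{k+1}0.99^m<0.01$. For some constant $c_1$, it can be computed in polynomial time using SAT queries of length at most $(n+k)^{c_1}$. Call $Q$ *small* if $(n+k)^{c_1}\le\sqrt L$, and *large* otherwise.

**Pads.** For $j\ge5$, let $G_{j,k}:\{0,1\}^j\to\{0,1\}^{k+1}$ be the first function with the following property. No circuit with SAT gates and a description of at most $2^{j/5}$ bits distinguishes $(u,G_{j,k}(u))$, for uniform $u$, from a uniform string with advantage greater than $2^{-j/5}$.

Such a function exists. By Hoeffding's inequality, a random function fails against a fixed circuit with probability at most $2\exp(-2\cdot2^{3j/5})$. There are fewer than $2^{2^{j/5}+1}$ circuits, so a union bound applies. Exhaustive search computes $G_{j,k}$ from $j$ and $k$.

**A masking learner.** Put $j=c_2\lceil\log_2L\rceil$, for a constant $c_2$ chosen below. Assign a seed $u_Q\in\{0,1\}^j$ to each of the finitely many large queries that $\mathcal R$ could ask at length $L$. Give all other large queries the zero seed.

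Answer a small query with $p_Q$. For a large query, pad $p_Q$ to $\hat p_Q=p_Q10\cdots0$ of length $k+1$, and answer
$$\langle M\rangle\,1^j0\;u_Q\;\big(\hat p_Q\oplus G_{j,k}(u_Q)\big).$$
The fixed machine $M$ reads off $j$ and $k$, recomputes the pad, recovers $p_Q$ and runs it.

This answer has $k+2j+O(1)$ bits. On large queries $\sigma(n+k)=\omega(\log L)$, so it fits the budget. Every assignment of seeds therefore defines a strong learner. In particular, $\mathcal R$ is correct with probability at least $2/3$ when the assigned seeds are independent and uniform.

**Simulation.** In hybrid $i$, answer the first $i$ distinct large queries as above. Answer later large queries with $\langle M\rangle1^j0$ followed by $j+k+1$ uniform bits. Repeated queries receive their earlier answers, and small queries receive $p_Q$.

To compare hybrids $i-1$ and $i$, fix the input and all randomness other than that of the $i$-th large answer. This fixes the $i$-th large query, if there is one, and its string $\hat p_Q$. The remaining computation is a circuit with SAT gates, applied either to $(u,G_{j,k}(u))$ or to a uniform string. Its description has length polynomial in $L$, with an exponent independent of $c_2$.

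Choose $c_2$ so that $2^{j/5}$ exceeds both this length and 100 times the number of queries. The first and last hybrids then differ in acceptance probability by at most $0.01$. So hybrid 0 decides SAT at length $L$ with probability at least $0.65$. It runs in polynomial time and asks SAT queries only of length at most $\sqrt L$.

**Recursion.** Answer those SAT queries recursively, using brute force at bounded lengths. Repeat each recursive call $O(\log L)$ times and take the majority, so that the total added error is at most $0.01$. By induction, the success probability is at least $0.64$ at every length.

For some constant $c_3$, the running time satisfies
$$\operatorname{time}(L)\le L^{c_3}\operatorname{time}(\lfloor\sqrt L\rfloor).$$
Hence $\operatorname{time}(L)=O(L^{2c_3})$, and SAT is in BPP. ■
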